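\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}
\usepackage[breakable]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\est}{\hat{\theta}}

\title{\textbf{Monotone Meta-Analysis Calibrated Under Homogeneity: Sharp Error Bounds Under Normal Random Effects for Any Number of Studies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fixed-effect meta-analysis and the usual \textit{p}-value combination methods are calibrated under homogeneity. They are also monotone: raising a study's estimate never lowers a confidence limit. How well can any method with these two properties cope with heterogeneity? We answer this question for non-randomized methods, independent normal estimates with known standard errors, and random effects that are normal or normal scale mixtures. For any number of studies, any standard errors and any level, we find the smallest possible error rate of a one-sided confidence limit and the rule that attains it. For the limits of an equal-tailed 95\% interval and up to 16 studies, this rule is a weighted form of the two-trials rule. For two equally precise studies, the best interval is the range spanned by the estimates $\pm 1.002$ standard errors, whatever the amount of heterogeneity. Under normal random effects its coverage is 88.6\% at $I^2=50\%$ and 81.0\% at $I^2=75\%$. In the normal model we also prove that Edgington's unweighted 95\% interval has higher coverage than the fixed-effect interval for two to four studies, at every positive between-study variance. For two studies and weights $1/\mathrm{SE}^{\gamma}$ with $\gamma\ge0$, this advantage holds for all standard errors if and only if $\gamma\le1$.
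\end{abstract}

\begin{tcolorbox}[breakable,title={Highlights},fonttitle=\bfseries,colback=white]
\subsubsection*{What is already known}
\begin{itemize}
\item With very few studies, intervals that are valid under random effects tend to be too wide to be useful.
\item In simulations, Edgington's method loses less coverage under heterogeneity than fixed-effect meta-analysis does.
\end{itemize}
\subsubsection*{What is new}
\begin{itemize}
\item In the normal random-effects model with known standard errors, we determine the smallest error rate of any calibrated monotone confidence limit.
\item In this model, Edgington's 95\% interval has higher coverage than the fixed-effect interval for two to four studies. With two studies, inverse-standard-error weights keep this guarantee and inverse-variance weights lose it.
\end{itemize}
\subsubsection*{Potential impact}
\begin{itemize}
\item Existing and future combination methods can be compared with an exact benchmark. A method that beats the benchmark must be conservative under homogeneity or must sometimes lose significance when a study result improves.
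\end{itemize}
\end{tcolorbox}

\section{Introduction}

Many meta-analyses contain only two, three or four studies. The fixed-effect confidence interval (CI) then ignores heterogeneity, while the Hartung-Knapp interval \cite{HK} and exact random-effects intervals \cite{Michael} allow for it at the price of great width. Bayesian intervals are shorter but rely on the prior for the heterogeneity \cite{Friede}. No frequentist compromise has become accepted \cite{Gonnermann,Bender}.

Pawel et al.\ \cite{Pawel2026} recently proposed Edgington's sum of \textit{p}-values \cite{Edgington} as such a compromise. Its CI is exact under homogeneity, yet becomes wider when the studies disagree. They described its behavior in 1226 two-study meta-analyses, and left its operating characteristics and the choice of weights for future work. In the simulations of Held et al.\ \cite{Held2025}, it lost less coverage under heterogeneity than five competing methods.

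These findings raise a question that comparisons of individual methods cannot settle: how much protection against heterogeneity can this approach give at all? The methods in question share two properties. They are calibrated under homogeneity, and they are monotone, meaning that a more favorable study result never weakens the combined evidence. Monotonicity is Birnbaum's \cite{Birnbaum} basic requirement for a reasonable combination method. Random-effects methods can violate it, since a more favorable result may raise the estimated heterogeneity; see \cite{Shi} for a related paradox.

The aim of this paper is to find the smallest error rate under heterogeneity in the whole class of calibrated monotone methods. We do so for normal estimates with known standard errors and for random effects that are normal or normal scale mixtures. At the 95\% level with up to 16 studies, the optimal limits come from a weighted form of Wilkinson's maximum \textit{p}-value method \cite{Wilkinson}, known in drug regulation as the two-trials rule. For normal random effects and few studies, we then place Edgington's method between fixed-effect meta-analysis and this optimum.

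Earlier optimality results for combination methods concern power \cite{Birnbaum,Heard}. Held \cite{Held2024} compared several rules when only some studies have a null effect, and Pawel et al.\ \cite{Pawel2025} derived the limits of their CIs as the standard errors vanish. The closest mathematical result is the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}: among closed symmetric convex sets of given standard Gaussian probability, strips keep the most probability when the variance is inflated. For equally precise studies it says that no calibrated method with such an acceptance region covers more often than fixed-effect meta-analysis. It does not apply to Edgington's method, whose acceptance region is not convex. Our main theorem is its counterpart for monotone sets. One step of our proof reduces monotone sets to products of half-lines. This idea is known from weighted inequalities for monotone functions \cite{BPS}, and Nayar and Tkocz \cite{NT} used a similar induction for S-inequalities.

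Section~\ref{sec:methods} states the bound and the results on Edgington's method. Section~\ref{sec:appl} works out the consequences for few studies. All proofs are in the appendices.

\section{Methods}
\label{sec:methods}

Suppose that $k$ independent studies give estimates $\est_i\mid\theta_i\sim\mathrm N(\theta_i,\sigma_i^2)$ with known standard errors $\sigma_i$. Under homogeneity, all $\theta_i$ equal $\mu$. Under heterogeneity,
\[
\theta_i\mid\tau_i\sim\mathrm N(\mu,\tau_i^2)\quad\text{independently,}
\]
where the $\tau_i\ge0$ are independent random variables with $\Pr(\tau_i>0)>0$. The \emph{normal random-effects model} is the case of a common constant $\tau_i=\tau>0$. Random $\tau_i$ give, for example, $t$, Laplace or contaminated normal effects.

Let $Z_i=(\est_i-\mu)/\sigma_i$. We write $P_0$ and $P_\tau$ for the distribution of $Z=(Z_1,\dots,Z_k)$ under homogeneity and heterogeneity, respectively. Let $\phi$, $\Phi$ and $\Pb=1-\Phi$ be the standard normal density, distribution function and tail function. With $s_i=(1+\tau_i^2/\sigma_i^2)^{1/2}$, the tail function of $Z_i$ under $P_\tau$ and its likelihood ratio relative to $P_0$ are
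\[
H_i(t)=\E\,\Pb(t/s_i),\qquad \ell_i(t)=\E\,\frac{\phi(t/s_i)}{s_i\,\phi(t)}.
\]

\subsection{Calibrated monotone methods}

A confidence limit is a non-randomized measurable function of $\est_1,\dots,\est_k$, which may depend on the standard errors in any way. It is \emph{monotone} if it is nondecreasing in each $\est_i$. A $(1-\alpha)\times100\%$ CI $[L,U]$ with $L\le U$ is monotone if both limits are. It is \emph{calibrated} if the errors $L>\mu$ and $U<\mu$ each have probability $\alpha/2$ under homogeneity. Examples are inverse-variance fixed-effect meta-analysis and the methods of Edgington, Fisher, Pearson, Tippett and Wilkinson, applied to the \textit{p}-values $p_i=\Pb(Z_i)$ \cite{Held2025}.

For a monotone lower limit, the error $L>\mu$ has the form $Z\in A$ for an \emph{increasing} set $A\subset\mathbb R^k$: if $z\in A$ and $z'\ge z$ in every coordinate, then $z'\in A$. The error of a monotone upper limit has the form $-Z\in A$. Since $P_0$ and $P_\tau$ are symmetric, both cases lead to minimizing $P_\tau(A)$ over increasing sets with given $P_0(A)$.

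\subsection{The smallest error rate under heterogeneity}

Appendix~\ref{app:bound} shows that the equation $\ell_i(t)\Pb(t)=H_i(t)$ has a unique solution $t_i^*$. Put $\beta^*=\prod_i\Pb(t_i^*)$. Further, let $t_0=-0.8399\ldots$ be the unique solution of $t\phi(t)=(t^2-1)\Pb(t)$, and put $\rho=\Pb(t_0)=0.7995\ldots$

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $0<\beta<1$. Define the increasing set $A_\beta$ as follows.
\begin{enumerate}
\item[(a)] If $\beta\le\beta^*$, let $(c_1,\dots,c_k)$ be the unique minimizer of $\prod_iH_i(c_i)$ subject to $\prod_i\Pb(c_i)=\beta$, and set
\[
A_\beta=\{z: z_i>c_i\text{ for all }i\}.
\]
\item[(b)] If $\beta>\beta^*$, set
\[
A_\beta=\Big\{z:\prod_{i=1}^k\ell_i\big(\min\{z_i,t_i^*\}\big)<\Lambda\Big\},
\]
with $\Lambda$ chosen so that $P_0(A_\beta)=\beta$.
\end{enumerate}
Then every increasing set $A$ with $P_0(A)=\beta$ satisfies
\[
P_\tau(A)\ge e(\beta):=P_\tau(A_\beta),
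\]
with equality if and only if $A=A_\beta$ up to a null set. The set $A_\beta$ is the error set of a finite, monotone, translation-equivariant lower limit. Moreover, $\beta^*\ge\rho^k$.
\end{theorem}

It follows that every calibrated monotone CI has coverage at most $1-2e(\alpha/2)$. Since $\rho^{16}=0.0279$, case (a) applies to 95\% CIs with up to 16 studies, whatever the standard errors and the distributions of the $\tau_i$. If $\alpha/2\le2^{-k}$, at least one $c_i$ is nonnegative. The two optimal limits are then always ordered, and the coverage bound is attained by
\begin{equation}
\label{eq:hull}
\Big[\min_i(\est_i-c_i\sigma_i),\ \max_i(\est_i+c_i\sigma_i)\Big].
\end{equation}
This CI applies the two-trials rule once in each direction. It differs from the Wilkinson CI of \cite{Held2025,Pawel2025}, which takes both limits from one direction and therefore depends on the orientation of the effect.

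In the normal random-effects model, the rule in case (b) rejects when
\[
\sum_{i=1}^k\frac{\tau^2}{\sigma_i^2+\tau^2}\,\big(\min\{Z_i,t_i^*\}\big)^2
\]
is small, so it limits the total evidence in the opposite direction. The theorem also identifies the least robust monotone method. Applying it to the increasing set $-A^{\mathrm c}$ gives the sharp upper bound $P_\tau(A)\le1-e(1-\beta)$.

\subsection{Coverage of Edgington's method}

Edgington's CI is obtained by inverting the test based on $\sum_ip_i$. The next result applies at the 95\% level for $k=2,3,4$.

\begin{theorem}
\label{thm:edg}
Assume the normal random-effects model with $\tau>0$, arbitrary standard errors, $k\ge2$ and $\alpha/2<1/k!$. Then the unweighted Edgington CI has strictly higher coverage than the fixed-effect CI. With $x=(k!\,\alpha/2)^{1/k}$, its coverage is at least
\begin{equation}
\label{eq:edglower}
1-\frac{2\prod_{i}\Gamma(1+s_i^{-2})\,\Pb\{\Pb^{-1}(x)/s_i\}}{\Gamma\big(1+\sum_is_i^{-2}\big)}.
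\end{equation}
\end{theorem}

\subsection{Choice of weights for two studies}

The weighted Edgington CI is based on $w_1p_1+w_2p_2$ and its exact distribution under homogeneity \cite{HPM,Pawel2026}. Label the studies so that $r=\sigma_1/\sigma_2\le1$, and write $\omega=w_2/w_1$. The weights $w_i=\sigma_i^{-\gamma}$ correspond to $\omega=r^\gamma$.

\begin{theorem}
\label{thm:weights}
Assume the normal random-effects model with $\tau>0$, $k=2$ and $\alpha\le0.2$.
\begin{enumerate}
\item[(a)] The coverage of the weighted Edgington CI is strictly increasing in $\omega\in(0,1]$.
\item[(b)] For $r\le\omega\le1$ it is strictly higher than that of the fixed-effect CI.
\item[(c)] For each $\gamma>1$ there is an $r_0>0$, depending only on $\alpha$ and $\gamma$, such that for $r<r_0$ and $\omega=r^\gamma$ it is strictly lower than that of the fixed-effect CI for every $\tau>0$.
\end{enumerate}
\end{theorem}

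For unequal standard errors, the three variants of \cite{Pawel2026} are therefore always ranked in the same order of coverage: unweighted, inverse-standard-error, inverse-variance. Among powers of the standard error, inverse-standard-error weighting is the strongest that guarantees an improvement on fixed-effect meta-analysis.

\section{Application to meta-analyses with few studies}
\label{sec:appl}

In this section we assume normal random effects and, unless stated otherwise, a common standard error $\sigma$. We write
\[
I^2=\frac{\tau^2}{\tau^2+\sigma^2},\qquad c=\Pb^{-1}\{(\alpha/2)^{1/k}\}.
\]

\subsection{Coverage comparison}

\begin{corollary}
\label{cor:equal}
If $\alpha/2\le\rho^k$, every calibrated monotone CI has coverage at most
\begin{equation}
\label{eq:ceiling}
1-2\,\Pb\big(c\sqrt{1-I^2}\big)^k .
\end{equation}
\begin{enumerate}
\item[(a)] If $\alpha/2<2^{-k}$, this bound is below $1-\alpha$ for every $\tau>0$, and $[\min_i\est_i-c\sigma,\ \max_i\est_i+c\sigma]$ attains it for all $\tau$ simultaneously.
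\item[(b)] For calibrated monotone CIs that always contain all study estimates, the bound also holds with unequal standard errors, with $\sigma=\max_i\sigma_i$ in $I^2$.
\end{enumerate}
If instead $\alpha/2>\rho^k$ and $k\ge2$, the limit $\min_i\est_i-c\sigma$ is not optimal for small $\tau$.
\end{corollary}

As $\rho^{17}=0.0223<0.025$, the number 16 above cannot be increased.

\begin{table}[htb]
\centering
\caption{Coverage (\%) of 95\% CIs for equally precise studies under normal random effects. All entries are evaluated from closed formulas. Lower bounds are rounded down.}
\label{tab:cov}
\begin{tabular}{lrrrrr}
\toprule
$I^2$ & 25\% & 50\% & 75\% & 90\% & $\to100\%$\\
\midrule
Fixed-effect, any $k$ & 91.0 & 83.4 & 67.3 & 46.5 & 0.0\\
Edgington, $k=2$, lower bound \eqref{eq:edglower} & 91.7 & 86.2 & 77.0 & 67.6 & 50.0\\
\midrule
Best calibrated monotone CI, $k=2$ & 92.6 & 88.6 & 81.0 & 71.8 & 50.0\\
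Best calibrated monotone CI, $k=3$ & 93.6 & 91.5 & 87.9 & 83.9 & 75.0\\
Best calibrated monotone CI, $k=4$ & 94.3 & 93.3 & 91.9 & 90.5 & 87.5\\
Best calibrated monotone CI, $k=5$ & 94.8 & 94.7 & 94.4 & 94.2 & 93.8\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cov} shows the bound for two to five studies. For two studies, Edgington's method is within about four percentage points of the optimum at all tabulated values. At $I^2=75\%$ it recovers at least 9.7 of the 13.7 points that any calibrated monotone method can gain over fixed-effect meta-analysis. Most of its remaining undercoverage cannot be removed by choosing another monotone combination function.

For two studies, $c=1.002$. The optimal CI contains both estimates and stays within the range of the study-specific 95\% CIs, so it has both of the properties that Pawel et al.\ \cite{Pawel2026} emphasize. Under homogeneity its expected width is $(2c+2/\sqrt\pi)\sigma=3.13\sigma$, compared with $2.77\sigma$ for the fixed-effect CI. By Theorem~\ref{thm:main}, the same CI remains optimal whenever the $\tau_i$ are random and identically distributed.

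\subsection{Consequences for valid methods}

The bound also restricts methods that are not monotone. Call a rejection $L>\mu$ \emph{stable} if it persists whenever any of the study estimates are increased.

\begin{corollary}
\label{cor:stable}
Let $\alpha/2\le\rho^k$, and let $L$ be any lower limit whose error rate is at most $\alpha/2$ both under homogeneity and at a given $I^2$. Then its probability of a stable rejection under homogeneity is at most
\[
\Pb\big(c/\sqrt{1-I^2}\big)^k .
\]
If $\alpha/2<2^{-k}$ and the error rate is at most $\alpha/2$ for all $\tau$, then no rejection is stable. The last statement holds for arbitrary standard errors.
\end{corollary}

For two studies, $\alpha=0.05$ and $I^2=50\%$, the first bound is $0.0061$. A monotone limit that is valid at this moderate heterogeneity can thus spend less than a quarter of its nominal error rate under homogeneity. At $I^2=75\%$ the bound is $0.0005$. With at most five studies, every significant result of a 97.5\% limit that is valid for all $\tau$ can be overturned by making study results more favorable.

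\section{Discussion}

We determined how far calibrated monotone methods can reduce the error caused by normal or normal scale mixture heterogeneity. With two equally precise studies, they can improve considerably on fixed-effect meta-analysis, but they cannot keep nominal coverage under any positive heterogeneity. An analyst who needs nominal coverage in this setting has to accept conservatism under homogeneity or give up monotonicity. If both properties are to be kept, \eqref{eq:hull} gives the highest coverage. For the weighted Edgington method, Theorem~\ref{thm:weights} gives a formal reason to prefer inverse-standard-error to inverse-variance weights.

The results have several limitations. They treat the standard errors as known and the estimates as normal, which may be a poor approximation for rare events. They concern coverage of the mean effect, and do not claim that the optimal CI has the smallest width or the highest power. With unequal standard errors, the optimal $c_i$ depend on the heterogeneity distribution, so the bound is sharp at each $\tau$ but need not be attained by one method for all $\tau$. Finally, Theorem~\ref{thm:main} covers any number of studies, whereas Theorem~\ref{thm:edg} stops at four for 95\% CIs. The simulations in \cite{Held2025} suggest that the advantage of Edgington's method persists for more studies, but we have not proved this.

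\begin{appendices}

\section{Derivation of the sharp bound}
\label{app:bound}

The boundary of an increasing set meets every line parallel to $(1,\dots,1)$ in at most one point, so it is a null set. We may therefore replace an increasing set by its interior, which is again increasing.

\subsection{A single study}

Let $\lambda=\phi/\Pb$ be the normal hazard function. Put $m(t)=\lambda(t)-t$ and $g(t)=t\,m(t)$, and note that $(\log\lambda)'=m$.

\begin{lemma}
\label{lem:mills}
The function $m$ is positive and decreasing, and $g$ increases strictly from $-\infty$ to $1$.
\end{lemma}

\begin{proof}
The value $m(t)$ is the mean of the density proportional to $\exp(-tu-u^2/2)$ on $u>0$. It is therefore positive and decreasing, and so $g$ increases strictly from $-\infty$ to $0$ on $(-\infty,0]$. For $t>0$, rescaling shows that $g(t)$ is the mean of the density proportional to $\exp\{-u-u^2/(2t^2)\}$ on $u>0$. This family has a strictly monotone likelihood ratio, increasing with $t$. Its mean is thus strictly increasing, and tends to $1$ by dominated convergence.
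\end{proof}

The equation defining $t_0$ is $g(t_0)=-1$, so $t_0$ is unique and negative. For $s\ge1$ define
\[
q(t,s)=\frac{\lambda(t/s)}{s\,\lambda(t)}.
\]
Then
\begin{equation}
\label{eq:q}
\partial_t\log q=\frac{g(t/s)-g(t)}{t}\quad(t\ne0),\qquad
\partial_s\log q=-\frac{1+g(t/s)}{s}.
\end{equation}
By Lemma~\ref{lem:mills}, $q(t,s)$ is strictly decreasing in $t$ for $s>1$. Its limit as $t\to\infty$ is $s^{-2}$, because $\lambda(t)/t\to1$. Since $t_0/s\ge t_0$, the second formula gives $q(t_0,s)\le q(t_0,1)=1$.

We now change variables to $y=-\log\Pb(t)\in[0,\infty)$, where $y=0$ corresponds to $t=-\infty$, and set $G_i(y)=-\log H_i(t)$. The function $G_i$ is continuous on $[0,\infty)$. For $y>0$ it has the continuous derivative
\[
G_i'(y)=a_i(t):=\frac{\ell_i(t)\Pb(t)}{H_i(t)}
=\frac{\E\{\Pb(t/s_i)\,q(t,s_i)\}}{\E\,\Pb(t/s_i)}>0 .
\]
Also, $\ell_i(t)=\E[s_i^{-1}\exp\{(1-s_i^{-2})t^2/2\}]$ is continuous, even, strictly increasing in $|t|$ and unbounded.

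\begin{lemma}
\label{lem:concave}
The function $G_i$ is strictly concave, $a_i(t)\to\infty$ as $t\to-\infty$, and $a_i(t_0)\le1$.
\end{lemma}

\begin{proof}
For fixed $s$, the derivative of $\log\Pb(t/s)$ with respect to $y$ is $-q(t,s)$. Hence $\Pb(t/s)$ is log-convex in $y$, and strictly so if $s>1$. By H\"older's inequality and $\Pr(s_i>1)>0$, the mixture $H_i$ is strictly log-convex in $y$. The second claim follows from $a_i\ge\ell_i\Pb$. The third holds because $a_i(t_0)$ is a weighted average of values $q(t_0,s)\le1$.
\end{proof}

Thus $a_i$ is strictly decreasing, and $a_i(t)=1$ has a unique solution $t_i^*\le t_0<0$. This proves $\beta^*\ge\rho^k$.

\subsection{Proof of Theorem~\ref{thm:main} in the case $\beta\le\beta^*$}

The constrained minimization in (a) amounts to maximizing $\sum_iG_i(y_i)$ on the simplex $y_i\ge0$, $\sum_iy_i=-\log\beta$. By Lemma~\ref{lem:concave}, the maximizer is unique. It has all $y_i>0$ because $G_i'(0+)=\infty$. The $c_i$ are therefore finite and satisfy
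\[
a_1(c_1)=\dots=a_k(c_k)=:a>0 .
\]
Since $\prod_i\Pb(c_i)\le\prod_i\Pb(t_i^*)$, we have $c_j\ge t_j^*$ for some $j$, and hence $a\le1$.

Each $G_i$ lies strictly below its tangent at $y_i$, except at $y_i$ itself. With $K_i=H_i(c_i)/\Pb(c_i)^a$, this reads
\begin{equation}
\label{eq:tangent}
H_i(t)\ge K_i\,\Pb(t)^a\quad\text{for }-\infty\le t<\infty,\quad\text{with equality only at }t=c_i .
\end{equation}

Let $f:\mathbb R\to[0,1]$ be nondecreasing. Each set $B_u=\{t:f(t)^a>u\}$ is empty, an upper half-line or $\mathbb R$, and $f^a=\int_0^1\mathbf 1_{B_u}\,du$. Therefore
\begin{equation}
\label{eq:onedim}
\E_\tau f(Z_j)^a=\int_0^1P_\tau(Z_j\in B_u)\,du
\ge K_j\int_0^1P_0(Z_j\in B_u)^a\,du
\ge K_j\{\E_0f(Z_j)\}^a .
\end{equation}
The first inequality is \eqref{eq:tangent}. The second is Minkowski's integral inequality in $L^{1/a}(P_0)$, which applies because $a\le1$.

We claim that every increasing set $A$ satisfies
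\begin{equation}
\label{eq:tensor}
P_\tau(A)\ge\Big(\prod_iK_i\Big)P_0(A)^a .
\end{equation}
We use induction on the number of coordinates, keeping $a$ and the $K_i$ fixed. For one coordinate the claim is \eqref{eq:tangent}. Otherwise fix $j$, and let $A^t$ be the section of $A$ at $z_j=t$. Each section is increasing, and $f(t)=P_0(A^t)$ is nondecreasing in $t$. By independence, the induction hypothesis and \eqref{eq:onedim},
\[
P_\tau(A)\ge\Big(\prod_{i\ne j}K_i\Big)\E_\tau f(Z_j)^a\ge\Big(\prod_iK_i\Big)P_0(A)^a .
\]
For $P_0(A)=\beta$, the right-hand side of \eqref{eq:tensor} is $\prod_iH_i(c_i)=P_\tau(A_\beta)$, which proves the bound.

Suppose that equality holds. Then the first inequality in \eqref{eq:onedim} is an equality, so for almost every $u$ the set $B_u$ is empty or has endpoint $c_j$. Hence $f=0$ on $(-\infty,c_j)$. Since $j$ was arbitrary, $A\subset A_\beta$ up to a null set. Both sets have $P_0$-probability $\beta$, so they coincide up to a null set. Finally, $A_\beta$ is the error set of $L=\min_i(\est_i-c_i\sigma_i)$. \qed

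\subsection{Proof of Theorem~\ref{thm:main} in the case $\beta>\beta^*$}

We replace each likelihood ratio by a monotone version, as in isotonic regression \cite{Barlow}, and then use the Neyman-Pearson argument. Put
\[
\tilde\ell_i(t)=\ell_i(\min\{t,t_i^*\}),\qquad R(z)=\prod_i\tilde\ell_i(z_i).
\]
Since $t_i^*<0$, the function $\tilde\ell_i$ is strictly decreasing up to $t_i^*$ and constant afterwards. Under $P_0$, $R$ takes its minimum exactly when $Z_i\ge t_i^*$ for all $i$, which has probability $\beta^*$. Elsewhere $R$ is strictly monotone in some coordinate, so by Fubini's theorem it has no other atom. There is therefore a $\Lambda>\min R$ with $P_0(R<\Lambda)=\beta$ and $P_0(R=\Lambda)=0$. The set $A_\beta=\{R<\Lambda\}$ is open and increasing.

Because $\ell_i(t_i^*)\Pb(t_i^*)=H_i(t_i^*)$, the function $\tilde\ell_i\phi$ is a probability density. Its tail function is $H_i(t)$ for $t\le t_i^*$ and $\ell_i(t_i^*)\Pb(t)$ for $t\ge t_i^*$. For $t\ge t_i^*$ we have
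\[
\frac{d}{dt}\log\frac{H_i(t)}{\Pb(t)}=\lambda(t)\{1-a_i(t)\}\ge0,
\]
so this tail function is at most $H_i$ everywhere.

Let $\tilde P$ be the product distribution with density $R$ relative to $P_0$. Its coordinates are stochastically smaller than those of $P_\tau$, so $P_\tau(A)\ge\tilde P(A)$ for every increasing $A$. The variables $\min\{Z_i,t_i^*\}$ have the same joint distribution under $\tilde P$ and $P_\tau$. Since $A_\beta$ depends only on these variables, $P_\tau(A_\beta)=\tilde P(A_\beta)$. For increasing $A$ with $P_0(A)=\beta$ we obtain
\[
P_\tau(A)-P_\tau(A_\beta)\ge\tilde P(A)-\tilde P(A_\beta)
=\E_0\{(R-\Lambda)(\mathbf 1_A-\mathbf 1_{A_\beta})\}.
\]
The integrand is nonnegative, and it is positive almost everywhere on the symmetric difference of $A$ and $A_\beta$. This proves the bound and the equality statement.

Let $L$ be the supremum of all $\mu'$ for which the vector with coordinates $(\est_i-\mu')/\sigma_i$ lies in $A_\beta$. Along this line, $R$ equals its minimum for all sufficiently small $\mu'$ and tends to infinity as $\mu'\to\infty$, so $L$ is finite. It is monotone and translation-equivariant. As $A_\beta$ is open and increasing, $L>\mu$ holds exactly when $Z\in A_\beta$. \qed

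\subsection{Proofs of the corollaries}

Write $s=(1-I^2)^{-1/2}$ for the common value of the $s_i$.

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Case (a) of Theorem~\ref{thm:main} applies with $\beta=\alpha/2$. By symmetry and uniqueness, $c_i=c$, so $e(\alpha/2)=\Pb(c/s)^k$. This gives \eqref{eq:ceiling}. If $\alpha/2<2^{-k}$, then $c>0$, which gives (a).

In (b), each of the two error sets is contained in $(0,\infty)^k$. Take $s=\min_is_i$, and let $N$ be a standard normal vector. If $sN\in A$, then $N$ has positive coordinates, so $(s_1N_1,\dots,s_kN_k)\in A$. Thus $P_\tau(A)\ge\Pr(sN\in A)\ge\Pb(c/s)^k$.

Now let $\alpha/2>\rho^k$, so that $c<t_0$. By \eqref{eq:q}, $q(c,s)>1$ for $s$ slightly above $1$. Then $c$ is below the common value $t^*$ of the $t_i^*$, and case (b) of Theorem~\ref{thm:main} applies. Suppose that $A_\beta$ equals $(c,\infty)^k$ up to a null set. Continuity gives $R(c,\dots,c)\le\Lambda$, and hence $R(c,t^*,\dots,t^*)<\Lambda$ for $k\ge2$. So $A_\beta$ contains an open set on which $z_1<c$, a contradiction. By the equality statement, $(c,\infty)^k$ is not optimal.
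\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The stable rejections form an increasing subset $A$ of the error set. If $P_0(A)>0$, write $P_0(A)=\Pb(c')^k\le\rho^k$. Theorem~\ref{thm:main} gives $\Pb(c'/s)^k\le P_\tau(A)\le\Pb(c)^k$. Hence $c'\ge cs$, which is the first claim. If $A$ contains a point $z$, then $P_\tau(A)\ge\prod_i\Pb(z_i/s_i)\to2^{-k}$ as $\tau\to\infty$, which proves the second.
\end{proof}

\section{Derivations for Edgington's method}
\label{app:edg}

Throughout this appendix, $\tau>0$ is constant and $\zeta=\Pb^{-1}(\alpha/2)>0$. By the symmetry $Z\mapsto-Z$, the two tails of each CI have the same error rate, so it suffices to compare one of them. For fixed-effect meta-analysis this rate is $\Pb(\zeta/s_F)$, where
\[
s_F^2=1+\tau^2v_F,\qquad v_F=\frac{\sum_i\sigma_i^{-4}}{\sum_i\sigma_i^{-2}} .
\]
For Edgington's method it is $P_\tau(A)$, where $A=\{z:\sum_iw_i\Pb(z_i)<x\}$ and $x$ is chosen so that $P_0(A)=\alpha/2$.

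The \textit{p}-value $p_i$ has distribution function $h_{s_i}$, where, with $t=\Pb^{-1}(u)$,
\begin{equation}
\label{eq:h}
h_s(u)=\Pb(t/s),\qquad
h_s'(u)=\frac{e^{(1-s^{-2})t^2/2}}{s},\qquad
h_s''(u)=-(1-s^{-2})\frac{t\,\phi(t/s)}{s\,\phi(t)^2}.
\end{equation}

\subsection{Convexity of the error set}

\begin{lemma}
\label{lem:convex}
If $0<x\le\min_iw_i$, the set $\{z:\sum_iw_i\Pb(z_i)<x\}$ is convex.
\end{lemma}

\begin{proof}
The case $k=1$ is clear. For $k\ge2$, the set has the form $z_1>T(z_2,\dots,z_k)$ for a smooth function $T$. The domain of $T$ is $\{\sum_{i\ge2}w_i\Pb(z_i)<x\}$, which is convex by induction. It remains to show that $T$ is convex.

Move along a line in the domain with direction $(v_2,\dots,v_k)$. Let $v_1$ and $T''$ be the first and second derivatives of $z_1=T$ along it, and put $d_i=w_i\phi(z_i)v_i$. Differentiating $\sum_iw_i\Pb(z_i)=x$ once and twice gives
\[
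\sum_id_i=0,\qquad w_1\phi(z_1)\,T''=\sum_i\frac{z_i\,d_i^2}{w_i\phi(z_i)} .
\]
If all $z_i\ge0$, then $T''\ge0$.

Suppose instead that $z_j<0$, and put $p_i=\Pb(z_i)$ and $\bar p=1-p_j=\Pb(|z_j|)$. Then
\[
\sum_{i\ne j}w_ip_i=x-w_jp_j\le x\bar p\le\bar p\,\min_iw_i .
\]
In particular, $p_i\le\bar p$ and so $z_i\ge|z_j|>0$ for all $i\ne j$. By Lemma~\ref{lem:mills}, $\lambda(t)/t=1+m(t)/t$ is decreasing for $t>0$. Hence
\[
\sum_{i\ne j}\frac{w_i\phi(z_i)}{z_i}
=\sum_{i\ne j}w_ip_i\frac{\lambda(z_i)}{z_i}
\le w_j\bar p\,\frac{\lambda(|z_j|)}{|z_j|}=\frac{w_j\phi(z_j)}{|z_j|}.
\]
The Cauchy-Schwarz inequality now gives
\[
d_j^2=\Big(\sum_{i\ne j}d_i\Big)^2\le\frac{w_j\phi(z_j)}{|z_j|}\sum_{i\ne j}\frac{z_i\,d_i^2}{w_i\phi(z_i)},
\]
which is $T''\ge0$.
\end{proof}

We use Ehrhard's inequality \cite{Ehrhard}: for nonempty convex sets $B,C\subset\mathbb R^k$ and $0<u<1$,
\[
\Phi^{-1}\big[P_0\{uB+(1-u)C\}\big]\ge u\,\Phi^{-1}\{P_0(B)\}+(1-u)\,\Phi^{-1}\{P_0(C)\}.
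\]

\begin{lemma}
\label{lem:ehrhard}
Let $k\ge2$, $x\le\min_iw_i$ and $x<w_1$. Put $b=\E_0(Z\mathbf 1_A)/\phi(\zeta)$. Then $\|b\|<1$ and
\[
P_\tau(A)\le\Pb\Big\{\zeta\Big/\Big(1+\tau^2\sum_ib_i^2/\sigma_i^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:convex} and Ehrhard's inequality, $\delta\mapsto\Phi^{-1}\{P_0(A-\delta)\}$ is concave. At $\delta=0$ it has value $-\zeta$ and gradient $b$. Thus $P_0(A-\delta)\le\Phi(-\zeta+b^\top\delta)$. Averaging over independent $\delta_i\sim\mathrm N(0,\tau^2/\sigma_i^2)$ gives the bound.

Integrating first over $z_i$ shows that every $b_i$ is positive. Let $n=b/\|b\|$ and $B=\{z:n^\top z>\zeta\}$, so that $P_0(B)=P_0(A)$. Then
\[
\phi(\zeta)(1-\|b\|)=\E_0\{(n^\top Z-\zeta)(\mathbf 1_B-\mathbf 1_A)\}.
\]
The integrand is nonnegative, and it is positive on $B\setminus A$. This set has positive probability, because $z_1>\Pb^{-1}(x/w_1)>-\infty$ on $A$, whereas $z_1$ is unbounded below on the open set $B$.
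\end{proof}

\subsection{Proof of Theorem~\ref{thm:edg}}

Take $w_i=1$. Then $P_0(A)=x^k/k!$ for $x\le1$, so $x=(k!\,\alpha/2)^{1/k}<1$ and Lemma~\ref{lem:ehrhard} applies. By symmetry the $b_i$ are equal. Therefore
\[
\sum_ib_i^2/\sigma_i^2<\frac1k\sum_i\sigma_i^{-2}\le v_F,
\]
where the last step is the Cauchy-Schwarz inequality. This gives $P_\tau(A)<\Pb(\zeta/s_F)$.

For \eqref{eq:edglower}, note that $d\log h_s(u)/d\log u=q(t,s)\ge s^{-2}$. Hence $h_s(u)/h_s(x)\le(u/x)^{1/s^2}$ for $u\le x$. Conditionally on $p_i\le x$ for all $i$, the variables $p_i/x$ are thus independent and stochastically larger than independent variables $Y_i\sim\mathrm{Beta}(s_i^{-2},1)$. By Dirichlet's integral,
\[
P_\tau(A)\le\Pr\Big(\sum_iY_i<1\Big)\prod_ih_{s_i}(x)
=\frac{\prod_i\Gamma(1+s_i^{-2})\,h_{s_i}(x)}{\Gamma(1+\sum_is_i^{-2})}.
\]
This proves \eqref{eq:edglower}. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

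Take $w_1=1$ and $w_2=\omega$, and note that $s_1\ge s_2>1$. In the unit square of \textit{p}-values, the error set has area $\alpha/2$. It is
\begin{align}
p_1/x_1+p_2/x_2&<1,\quad x_1=\sqrt{\alpha\omega},\ x_2=\sqrt{\alpha/\omega},&&\text{if }\omega\ge\alpha,\label{eq:triangle}\\
p_1&<\alpha/2+\omega V,\quad V=1/2-p_2,&&\text{if }\omega\le\alpha.\label{eq:trapezoid}
\end{align}
Under $P_\tau$, the variable $V$ is symmetric with $|V|<1/2$. Since $s_2>1$, we also have $\E V^2\ge1/12$.

\subsubsection{Monotonicity in the weight}

In case \eqref{eq:trapezoid}, the error rate is $\E\,h_{s_1}(\alpha/2+\omega V)$. By \eqref{eq:h}, $h_{s_1}$ is strictly concave on $(0,1/2)$. As $V$ is symmetric, the error rate is strictly decreasing in $\omega\in(0,\alpha]$.

In case \eqref{eq:triangle}, write $x_1=\sqrt\alpha\,e^{-\xi}$ and $x_2=\sqrt\alpha\,e^{\xi}$, so that $\omega=e^{-2\xi}$. For $|\xi|\le-\frac12\log\alpha$, the triangle $\Delta_\xi$ in \eqref{eq:triangle} lies in the unit square and has probability
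\[
F(\xi)=\alpha\iint_{u,v>0,\ u+v<1}h_{s_1}'(x_1u)\,h_{s_2}'(x_2v)\,du\,dv .
\]
The derivative of $\log h_s'(e^{-y})$ with respect to $y$ is $(1-s^{-2})\,t/\lambda(t)$, where $t=\Pb^{-1}(e^{-y})$. It is strictly increasing, because $\{t/\lambda(t)\}'=\{1-g(t)\}/\lambda(t)>0$. The integrand is therefore strictly log-convex in $\xi$, and $F$ is strictly convex.

Let $\xi>0$. Reflection in the diagonal maps $\Delta_\xi$ to $\Delta_{-\xi}$, so
\[
F(\xi)-F(-\xi)=\iint_{\Delta_\xi\setminus\Delta_{-\xi}}\{h_{s_1}'(p_1)h_{s_2}'(p_2)-h_{s_1}'(p_2)h_{s_2}'(p_1)\}\,dp_1\,dp_2 .
\]
On this domain $p_1<p_2$ and $p_1+p_2<1$, so $|\Pb^{-1}(p_1)|>|\Pb^{-1}(p_2)|$. By \eqref{eq:h}, the ratio $h_{s_1}'/h_{s_2}'$ is nondecreasing in $|t|$. The integrand is thus nonnegative, and $F(\xi)\ge F(-\xi)$.

For $0\le\xi'<\xi$, strict convexity now gives $F(\xi')<\max\{F(-\xi),F(\xi)\}=F(\xi)$. The error rate is therefore strictly decreasing in $\omega\in[\alpha,1]$ as well, which proves (a). By (a), it suffices to prove (b) for $\omega=r$.

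\subsubsection{Comparison with fixed-effect meta-analysis for $\omega=r\ge\alpha$}

Here $x=x_1\le\omega$ and $x_1\le\sqrt\alpha<1/2$, so Lemma~\ref{lem:ehrhard} applies. Let $J=\phi\circ\Phi^{-1}$ and $M(u)=\int_0^1J(uv)\,dv$. Integrating first over $z_1$, or first over $z_2$, gives
\[
b_1\phi(\zeta)=x_2M(x_1),\qquad b_2\phi(\zeta)=x_1M(x_2).
\]
The function $J$ is concave, symmetric about $1/2$ and increasing on $[0,1/2]$. Hence $M$ is concave and $M(x_1)\le M(1/2)=M(1)$. Since $x_1\le x_2\le1$, it follows that $M(x_2)\ge M(x_1)$. Thus $b_2/b_1\ge x_1/x_2=r$. Using $\|b\|<1$ and $\sigma_2\ge\sigma_1$, we obtain
\[
\frac{b_1^2}{\sigma_1^2}+\frac{b_2^2}{\sigma_2^2}<\frac{\sigma_1^{-2}+r^2\sigma_2^{-2}}{1+r^2}=v_F .
\]
Lemma~\ref{lem:ehrhard} proves (b) in this case.

\subsubsection{Comparison with fixed-effect meta-analysis for $\omega<\alpha$}

Write $s=s_1$ and $\kappa=1-s^{-2}$. We measure both error rates against $h_s(\alpha/2)=\Pb(\zeta/s)$, the error rate of the first study alone. The reductions are
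\[
D_F=\Phi(\zeta/s_F)-\Phi(\zeta/s),\qquad
D_E=h_s(\alpha/2)-\E\,h_s(\alpha/2+\omega V).
\]

Direct calculation gives $s_F^2/s^2=1-\eta$ with $\eta=\kappa r^2(1-r^2)/(1+r^2)$. Since $\eta/(1-\eta)\le\kappa r^2$, we have $\eta/2\le s/s_F-1\le\kappa r^2/2$. As $\zeta/s\le\zeta/s_F\le\zeta$, this yields
\begin{equation}
\label{eq:DF}
\frac{\kappa\zeta\phi(\zeta)}{2s}\,\frac{r^2(1-r^2)}{1+r^2}\le D_F\le\frac{\kappa\zeta\phi(\zeta/s)}{2s}\,r^2 .
\end{equation}

For $0<v<1/2$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
h_s(\alpha/2)-\frac{h_s(\alpha/2-\omega v)+h_s(\alpha/2+\omega v)}{2}
=\frac{\omega^2v^2}{4}\big\{|h_s''(u_-)|+|h_s''(u_+)|\big\}
\end{equation}
for some $u_-<\alpha/2<u_+$ within $\omega/2$ of $\alpha/2$. By \eqref{eq:h}, $|h_s''|$ is decreasing on $(0,1/2)$, so $|h_s''(u_-)|\ge|h_s''(\alpha/2)|$. Averaging \eqref{eq:taylor} over $v=|V|$ gives
\[
D_E\ge\frac{\omega^2}{48}\,\frac{\kappa\zeta\phi(\zeta/s)}{s\,\phi(\zeta)^2}.
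\]
For $\alpha\le0.2$ we have $\zeta>1.28$ and $24\,\phi(\zeta)^2<0.75$. With $\omega=r$, comparison with \eqref{eq:DF} shows that $D_E>D_F$. This completes the proof of (b).

Finally, let $\omega=r^\gamma\le\alpha/2$. Then $u_-$ and $u_+$ lie in $[\alpha/4,3\alpha/4]$. On this interval, \eqref{eq:h} gives $|h_s''|\le K\kappa/s$ with a constant $K$ that depends only on $\alpha$. By \eqref{eq:taylor}, $D_E\le K\kappa r^{2\gamma}/(8s)$. Together with \eqref{eq:DF},
\[
\frac{D_E}{D_F}\le\frac{K}{4\zeta\phi(\zeta)}\,\frac{1+r^2}{1-r^2}\;r^{2\gamma-2}.
\]
The right-hand side does not depend on $\tau$, and for $\gamma>1$ it tends to zero as $r\to0$. This proves (c). \qed

\end{appendices}
\end{document}
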